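# When Users Tip Each Other Off in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalota, Ostrovsky and Pavone model the policing of fraud as a game in which an administrator spreads $R$ officers over many locations, maximizing either the fraud prevented (*payoff*) or the fines collected (*revenue*). For both objectives, a greedy algorithm with one extra officer matches the optimum. Their users know only the probability of a patrol. We let each user also learn whether $m$ other locations of her choice are patrolled today, and ask how many extra officers make up for these tips in the worst case.

The two objectives now separate. For payoff, the answer is exactly $m$. For revenue and fixed $m\ge2$, it is $(h_m+o(1))\sqrt R$, where $h_m$ is the largest zero of a Hermite polynomial. Recovering almost all of the revenue is much cheaper and obeys a cube-root law: for fixed $m\geq 2$, $O(\epsilon^{-1/3})$ extra officers recover a $1-\epsilon$ fraction for every $R$, and this order is necessary in the worst case over $R$. With no extra officers and fixed $m\ge1$, the worst-case fraction of payoff lost is $\Theta(1/R)$. The worst-case fraction of revenue lost is $\Theta(1/R)$ for $m\le2$ and $\Theta(R^{-4/5})$ for $m\ge3$. All results concern an integer budget with no other constraint on deployment.

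## 1 Introduction

People who break rules often share what they know about enforcement. Drivers warn each other of speed traps, and commuters report fare inspectors in group chats. Even a report from another part of town is useful, because an officer who is there cannot also be here.

Jalota, Ostrovsky and Pavone [1] study how an administrator should allocate $R$ security resources, such as police officers, when users caught committing fraud pay a fine. A strategy in their game is a vector of patrol probabilities, and each user responds to the probability at her own location. The lottery that turns these probabilities into daily assignments plays no role. Once users exchange tips it does, since a hard limit on the number of officers makes the locations dependent.

Following the resource augmentation approach of [1], we measure the damage in officers. How many more does the administrator need in order to do as well against tipped-off users as it could against uninformed ones?

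### 1.1 Example

Consider four identical mini-bus stands and two officers. Suppose a user gains from jumping the queue exactly when the chance of a patrol is below $1/2$. Without tips, patrolling a uniformly random pair of stands is optimal for both objectives, with ties broken in the administrator's favor.

Now let each user call a friend at one other stand. Her belief that her own stand is patrolled becomes $1/3$ or $2/3$, with equal probability. The payoff falls to two thirds of its former value, and the revenue to one third.

With a third officer and a uniformly random triple, beliefs are $2/3$ or $1$. This restores the payoff but eliminates the revenue. Deterrence needs beliefs that are never too low. Revenue needs beliefs that are never too high and yet high on average, and these are more costly to arrange.

### 1.2 Our Contributions

We allow each user $m$ adaptively chosen tips about locations other than her own. The table gives the worst-case answers for integer $R$ and fixed $m$. Implied constants depend only on $m$.

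| | Payoff, $m\ge1$ | Revenue, $m=2$ | Revenue, $m\ge3$ |
|---|---|---|---|
| Extra resources to lose nothing | exactly $m$ | $(1+o(1))\sqrt R$ | $(h_m+o(1))\sqrt R$ |
| Extra resources to lose at most a fraction $\epsilon$, for all $R$ | at most $m$ | $\Theta(\epsilon^{-1/3})$ | $\Theta(\epsilon^{-1/3})$ |
| Fraction lost with no extra resources | $\Theta(1/R)$ | $\Theta(1/R)$ | $\Theta(R^{-4/5})$ |

Section 4 treats payoff. Section 5 treats revenue and contains our main results, the cube-root law (Theorem 3) and the exponent $4/5$ (Theorem 4). Both come from one rounding method. It never exceeds the budget, yet on any $m+1$ locations it has exactly the law of independent patrols whose intensity is occasionally lowered. Section 6 shows that $2m$ extra resources suffice for both objectives when the administrator knows which locations each location hears from.

The guarantees with extra resources apply to any strategy of the original game, including the output of the greedy algorithms of [1]. The lower bounds hold against every lottery. Complete proofs are in Appendix A.

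## 2 Related Literature

The closest work is that of Xu et al. [2], who study a zero-sum security game in which the status of one target leaks to an attacker. They prove that the defender's best-response problem is NP-hard and propose maximum-entropy sampling as a heuristic. They also give a lottery with $R$ resources under which, after one officer is sighted, every other target keeps a fraction $\frac{R-2}{R-1}-\frac1e$ of its intended coverage [2, Lemma 5]. Theorem 1, applied to a scaled strategy, improves this fraction to $1-1/R$ and extends it to $1-m/R$ for $m<R$ adaptive observations. Xu et al. [3] show that correlation is unavoidable when all resources are always used, and Alon et al. [4] study leakage in general zero-sum games. These works consider neither revenue from fines nor the number of resources that offsets a leak.

Our problem is also one of dependent rounding. Byrka et al. [5] round under a cardinality constraint with near-independence on small sets, when the probabilities are bounded away from $0$ and $1$. Harris et al. [6] drop that restriction and leave some variables fractional. Aminian et al. [7] use upper bounds on inclusion probabilities conditional on *all* other elements to build contention resolution schemes. We need exact one-sided bounds conditional on $m$ elements, because a user's behavior jumps at a threshold. To our knowledge, the optimal trade-offs in Theorems 3 and 4 are new.

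We borrow several tools. Fixed-size maximum-entropy sampling is classical [8]. Rounding one binary digit at a time comes from discrepancy theory [9]. Boppana et al. [10] constructed $K$-wise independent signs with sum $O(\sqrt{Kn})$. Benjamini et al. [11] connected limited independence with the classical moment problem, which is where zeros of orthogonal polynomials enter. Correcting small moment errors by mixing in other distributions is due to Alon et al. [12].

## 3 Model and Preliminaries

This section recalls the game of [1], in the main case treated there, and adds tips.

### 3.1 Parameters of Security Game

There are a finite set $L$ of locations, an integer budget $R\ge1$ and a fine $k>0$. Type $i$ at location $l$ consists of $\Lambda_l^i$ users who each gain $d_l^i>0$ from undetected fraud. Preventing their fraud is worth $p_l^i$ to the administrator.

A user who expects a patrol with probability $q$ gets $(1-q)d_l^i-qk$ from fraud and $0$ otherwise. Her *threshold* is therefore $t_l^i=d_l^i/(d_l^i+k)$. The payoff and revenue from her type are

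$$
P_l^i(q)=\begin{cases}p_l^i,&q\ge t_l^i,\\ q\,p_l^i,&q<t_l^i,\end{cases}
\qquad
Q_l^i(q)=\begin{cases}qk\Lambda_l^i,&q\le t_l^i,\\ 0,&q>t_l^i.\end{cases}
$$

Write $|x|=\sum_lx_l$ and $\Omega_R=\{\sigma\in[0,1]^L:|\sigma|\le R\}$. Without tips, a strategy $\sigma\in\Omega_R$ earns $P(\sigma)=\sum_{l,i}P_l^i(\sigma_l)$ or $Q(\sigma)=\sum_{l,i}Q_l^i(\sigma_l)$. Let $P_R^*$ and $Q_R^*$ be the maxima over $\Omega_R$. The greedy algorithms of [1] find strategies in $\Omega_{R+1}$ worth at least $P_R^*$ and $Q_R^*$, respectively.

### 3.2 Strategies of Administrator and Users

*Administrator strategy:* A *deployment with $M$ resources* is a random vector $X\in\{0,1\}^L$ that always satisfies $|X|\le M$. Its law is public. Resources may be left idle.

*User strategy:* A user at $l$ asks about at most $m\geq1$ locations other than $l$, one after another, and learns whether each is patrolled. If she has learned $X_T=\xi$, her *belief* is

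$$q=\Pr(X_l=1\mid X_T=\xi).$$

She then decides whether to commit fraud, without seeing $X_l$.

### 3.3 User and Administrator Objectives

Each user chooses her questions to maximize her expected utility, which is $(d_l^i+k)\,\mathbb E(t_l^i-q)_+$. Our results hold however she breaks ties between questions. If $q_l^i$ denotes the resulting random belief, the administrator earns $\sum_{l,i}\mathbb EP_l^i(q_l^i)$ or $\sum_{l,i}\mathbb EQ_l^i(q_l^i)$.

Let $\Delta_P(R,m)$ be the least integer $\Delta\ge0$ such that every instance has a deployment with $R+\Delta$ resources and payoff at least $P_R^*$. Let $\epsilon_P(R,\Delta,m)$ be the infimum of those $\epsilon\ge0$ for which every instance has such a deployment with payoff at least $(1-\epsilon)P_R^*$. Define $\Delta_Q$ and $\epsilon_Q$ likewise for revenue.

Throughout, $K=m+1$, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $m$.

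## 4 Payoff Maximization with Tips

Since $P_l^i$ is nondecreasing, it suffices to keep every belief at $l$ at or above $\sigma_l$. Our algorithm fits a maximum-entropy lottery to the original budget and then runs it with a larger one.

For positive weights $w$ on a set $F$, let $\mathrm{ME}_r(w)$ choose an $r$-element subset $S\subseteq F$ with probability proportional to $\prod_{l\in S}w_l$. Every vector in $(0,1)^F$ with integer sum $r$ is the vector of marginals of $\mathrm{ME}_r(w)$ for some $w$ [8].

> **Algorithm 1: Deployment for Payoff Maximization.** Input: $\sigma\in\Omega_R$ and $m$.
>
> 1. If $|L|\le R$, patrol every location and stop. Otherwise raise entries of $\sigma$ until $|\sigma|=R$.
> 2. Patrol all locations with $\sigma_l=1$. Let $F=\{l:0<\sigma_l<1\}$ and $r=\sum_{l\in F}\sigma_l$.
> 3. If $|F|\le r+m$, patrol all of $F$. Otherwise find $w$ such that $\mathrm{ME}_r(w)$ has marginals $\sigma$ on $F$, and patrol a sample from $\mathrm{ME}_{r+m}(w)$.

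**Theorem 1 (One Resource per Tip).** *For all integers $R,m\ge1$ and all $\sigma\in\Omega_R$, Algorithm 1 uses at most $R+m$ resources, and every belief at each location $l$ is at least $\sigma_l$. Its payoff is thus at least $P(\sigma)$. Moreover, $\Delta_P(R,m)=m$.*

*Proof (Sketch).* After $m$ tips, at least $r$ officers remain unaccounted for. They are spread with the same weights over fewer locations, which by Newton's inequalities can only raise each probability. For the lower bound, take many locations with tiny thresholds. A user may find $m$ officers, and almost $R$ more are then needed to deter fraud elsewhere. ∎

For the complete proof, see Appendix A.1. In particular, the greedy algorithm of [1] followed by Algorithm 1 earns at least $P_R^*$ with $R+m+1$ resources. Without extra resources, the administrator can free $m$ officers by abandoning its least productive locations.

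**Corollary 1 (Payoff without Additional Resources).** *For all integers $R,m\ge1$,*

$$\frac1{16R}\le\epsilon_P(R,0,m)\le\frac{m+1}R.$$

The upper bound is proved in Appendix A.1 and the lower bound in Appendix A.4.

## 5 Revenue Maximization with Tips

This section determines the cost of recovering all of the revenue (Section 5.1), the cost of recovering almost all of it (Section 5.2), and the loss under the original budget (Section 5.3).

Say that a deployment *stays below $\sigma$ with loss $\epsilon$* if, for each $l$, every belief at $l$ is at most $\sigma_l$ and $\mathbb EX_l\ge(1-\epsilon)\sigma_l$.

**Observation 1.** *Such a deployment earns revenue at least $(1-\epsilon)Q(\sigma)$.*

Indeed, each type with $t_l^i\ge\sigma_l$ commits fraud whatever it hears, and so pays $k\Lambda_l^i\,\mathbb EX_l$.

### 5.1 Recovering All of the Revenue

Let $h_m$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_{\lfloor m/2\rfloor+1}$. Thus $h_2=h_3=1$ and $h_4=h_5=\sqrt3$.

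**Theorem 2 (Square-Root Law).** *For all integers $R\ge1$ and $m\ge2$,*

$$\max\{m,\;h_m\sqrt R\}\le\Delta_Q(R,m)\le8\sqrt{(m+1)R}+64(m+1).$$

*For fixed $m\ge2$ and $R\to\infty$, $\Delta_Q(R,m)=(h_m+o(1))\sqrt R$.*

*Proof (Sketch).* On identical locations with tiny thresholds, losing nothing forces $K$-wise independence. The number of patrols then shares $K$ moments with a Poisson variable, which bounds its maximum from below. For the upper bounds, we round $\sigma$ one binary digit at a time using $K$-wise independent signs. Rounding the leading digits jointly, by Gaussian quadrature, gives the sharp constant. ∎

For the complete proof, see Appendix A.2.

### 5.2 Recovering Almost All of the Revenue

Tolerating a small loss removes the dependence on $R$.

**Theorem 3 (Cube-Root Law).** *For each $m\ge2$ there is a constant $C_m$ with the following property. For all integers $R,\Delta\ge1$ and all $\sigma\in\Omega_R$, some deployment with $R+\Delta$ resources stays below $\sigma$ with loss $C_m/\Delta^3$. Moreover,*

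$$\frac1{128\,\Delta^3}\le\sup_{R\ge1}\epsilon_Q(R,\Delta,m)\le\frac{C_m}{\Delta^3}.$$

*Proof (Sketch).* If $n$ entries are rounded up or down independently, the total fluctuates by about $\sqrt n$ steps. A frequent rise of $\Delta$ steps and a rare fall of $n/\Delta$ steps give the same mean and variance. The third and higher normalized moments are then wrong by $O(\Delta^{-3})$.

Even a tiny error can push a belief over a threshold. We therefore do not aim for independent rounding itself. We aim for a mixture of it with a few fixed rules that round *downward* on average. A mixture weight of order $\Delta^{-3}$ gives enough room to match this target exactly on every $K$ locations, and no observation can raise a belief under the target above $\sigma_l$.

For the lower bound, take $16\Delta^2$ locations with threshold $1/2$. The budget is then half a standard deviation above the mean, which forces an error in one of the first three moments. A user with two tips can exploit any such error. ∎

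For the complete proof, see Appendices A.3 and A.4. Combined with the greedy algorithm of [1], Theorem 3 yields revenue at least $(1-\epsilon)Q_R^*$ with $R+O(\epsilon^{-1/3})$ resources.

### 5.3 Revenue without Additional Resources

With a fixed budget, the administrator can absorb a surge of patrols in one area by cancelling patrols in another. What it then pays for is the *average* surge and not the largest one, so the exponent changes.

**Theorem 4 (Revenue without Additional Resources).** *For fixed $m$ and $R\to\infty$,*

$$
\epsilon_Q(R,0,m)=\begin{cases}\Theta(1/R),&m\in\{1,2\},\\ \Theta(R^{-4/5}),&m\ge3.\end{cases}
$$

*For every $\sigma\in\Omega_R$, some deployment with $R$ resources stays below $\sigma$ with a loss of at most this order.*

*Proof (Sketch).* Rare symmetric surges of constant average size reproduce three moments exactly, and two tips can test no more than that. A third tip tests the fourth moment. Surges of average size $a$ distort it by $O(a^{-4})$ and require cancelling a fraction $O(a/R)$ of the patrols. The two costs balance at $a=R^{1/5}$. The matching instance places half of the revenue at about $R^{2/5}$ locations with threshold $1/2$, and the other half at locations that need an officer almost every day. ∎

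For the complete proof, see Appendices A.3 and A.4.

## 6 Extension: Known Contacts

The square root in Theorem 2 arises because users may ask about any locations. Suppose instead that users at $l$ can ask only about a set $N(l)\subseteq L\setminus\{l\}$ of size at most $m$, and that the administrator knows these sets.

**Theorem 5 (Known Contacts).** *In this setting, for every $\sigma\in\Omega_R$ some deployment with $R+2m$ resources makes every belief at $l$ equal to $\sigma_l$. For each objective, some instance and contact sets require $R+m$ resources to match the optimum without tips.*

For the proof, see Appendix A.5.

## 7 Conclusion and Future Work

Payoff and revenue have the same resource augmentation guarantee in [1], but tips separate them. One officer per tip protects deterrence. Against two or more tips, protecting all of the revenue takes order $\sqrt R$ officers, and protecting all but a fraction $\epsilon$ takes order $\epsilon^{-1/3}$.

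Our exponents are tight for each fixed $m$. We have not optimized the constants in Theorems 3 and 4, which are large, and their best dependence on $m$ is open. It would also be interesting to close the gap in Theorem 5 and to allow the hierarchical quotas of [1].

## Appendix A: Proofs

We write $(n)_r=n(n-1)\cdots(n-r+1)$.

### A.1 Proof of Theorem 1 and the Upper Bound in Corollary 1

*Guarantee of Algorithm 1.* The algorithm patrols at most $(R-r)+(r+m)$ locations. The only nontrivial case is $l\in F$ with $|F|>r+m$. Tips about locations outside $F$ carry no information.

Let $e_j(W)$ be the $j$th elementary symmetric polynomial of the weights in $W$. Put $\rho_j(W)=e_{j-1}(W)/e_j(W)$ for $1\le j\le|W|$, and $\rho_0=0$. By Newton's inequalities, $\rho_j(W)$ is nondecreasing in $j$. Adding an element of weight $\omega$ to $W$ changes $\rho_j$ to

$$\frac{e_{j-1}(W)+\omega e_{j-2}(W)}{e_j(W)+\omega e_{j-1}(W)},$$

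which lies between $\rho_{j-1}(W)$ and $\rho_j(W)$. Hence $\rho_j$ does not increase when $W$ grows.

Suppose the user has asked about $T\subseteq F\setminus\{l\}$ and found $a\le m$ officers. The conditional law on $F\setminus T$ is $\mathrm{ME}_{r'}$ with $r'=r+m-a\ge r$. Let $W=F\setminus(T\cup\{l\})$. If $|W|<r'$, her belief $q$ is $1$. Otherwise

$$\frac q{1-q}=w_l\,\rho_{r'}(W)\ge w_l\,\rho_r(W)\ge w_l\,\rho_r(F\setminus\{l\})=\frac{\sigma_l}{1-\sigma_l}.$$

*Lower bound.* Take $n>mR$ identical single-type locations with threshold $t=R/n$. Then $P_R^*$ is the full payoff of all locations. To match it, every user's belief must be at least $t$ almost surely, so her optimal utility is zero. No other choice of questions can then give her a belief below $t$. Thus

$$\Pr(X_l=1\mid X_T=\xi)\ge t\qquad\text{whenever } l\notin T,\ |T|\le m,\ \Pr(X_T=\xi)>0.\tag{1}$$

Fix a set $H$ of $m$ locations. By (1) and the chain rule, all of $H$ is patrolled with probability at least $t^m>0$. Conditional on this event, (1) shows that the expected number of patrols is at least $m+(n-m)R/n>R+m-1$. So at least $R+m$ resources are needed. ∎

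*Upper bound in Corollary 1.* We may assume $R>m+1$. Take an optimal $\sigma\in\Omega_R$ and sort the locations with $\sigma_l>0$ by decreasing payoff per unit of $\sigma_l$. The other locations yield no payoff. Keep the longest prefix of total at most $R-m$. Either all are kept, or the prefix has total above $R-m-1$ and so carries at least a fraction $(R-m-1)/R$ of the payoff. Apply Theorem 1 to the prefix with budget $R-m$. ∎

### A.2 Proof of Theorem 2

We use three lemmas. The first is the result of [10] mentioned in Section 2, and we include a proof to fix the constant. Let $G_j$ be the set of vectors in $[0,1]^L$ whose entries are multiples of $2^{-j}$. A *$K$-wise rounding* of $x$ is a $K$-wise independent $X\in\{0,1\}^L$ with $\mathbb EX=x$.

**Lemma 1 (Balanced Signs).** *There are $K$-wise independent uniform signs $\chi_1,\dots,\chi_n$ that always satisfy $|\sum_i\chi_i|\le3\sqrt{Kn}$.*

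**Lemma 2 (Rounding Arbitrary Marginals).** *Every $x\in[0,1]^L$ has a $K$-wise rounding that always satisfies $\big||X|-|x|\big|\le8\sqrt{K|x|}+64K$.*

**Lemma 3 (Sharp Rounding on a Fixed Grid).** *For all $m\ge2$, $J_0\ge1$ and $\eta>0$ there is a constant $C$, independent of $L$, such that every $z\in G_{J_0}$ has a $K$-wise rounding that always satisfies $|X|\le|z|+(h_m+\eta)\sqrt{|z|}+C$.*

#### A.2.1 Proof of Lemma 1

Let $E$ be the set of sign vectors that satisfy the bound. Under the uniform law, Hoeffding's inequality gives $\Pr(E^c)\le2e^{-9K/2}<9^{-K}/4$.

If the lemma fails, a separating hyperplane gives a polynomial $f$ of degree at most $K$ with $\mathbb Ef=0$ and $f>0$ on $E$. Bonami's inequality $\|f\|_4\le3^{K/2}\|f\|_2$ [13, Chapter 9] and Hölder's inequality give $\|f\|_2\le3^K\|f\|_1$. Hence

$$\mathbb Ef\ge\|f\|_1-2\|f\|_2\sqrt{\Pr(E^c)}>0,$$

a contradiction. ∎

#### A.2.2 Proof of Lemma 2

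The laws on $\{0,1\}^L$ form a compact set, so by taking limits we may assume $x\in G_J$. Start from $z=x$ and process the levels $j=J,\dots,1$. At level $j$, call $l$ *active* if $z_l$ is an odd multiple of $2^{-j}$. Add $2^{-j}\chi_l$ to each active entry, using fresh signs from Lemma 1. The result lies in $G_{j-1}$.

For $|T|\le K$, the product $\prod_{l\in T}z_l$ is a martingale. The final vector is therefore a $K$-wise rounding of $x$.

Let $S$ be the largest value of $|z|$ along a run. At level $j$ at most $2^jS$ entries are active, so $|z|$ changes by at most $3\cdot2^{-j/2}\sqrt{KS}$. These changes sum to at most $8\sqrt{KS}$. Thus $S\le|x|+8\sqrt{KS}$, which gives $\sqrt S\le\sqrt{|x|}+8\sqrt K$ and the stated bound. ∎

If we stop the process on reaching $G_{J_0}$, the same calculation gives

$$|z|\le|x|+2^{-J_0/2}\big(8\sqrt{K|x|}+64K\big).\tag{2}$$

#### A.2.3 Proof of Lemma 3

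Put $\kappa=\lfloor m/2\rfloor+1$, so that $2\kappa-1\le K\le2\kappa$. Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^d$, and let $\phi(y)$ list the monomials in $y\in\mathbb R^d$ of degrees $1$ to $K$.

*Claim.* For a unit vector $u$ and $H=\{y:u\cdot y<h_m+\eta\}$, the point $\mathbb E\phi(\Gamma)$ is interior to the convex hull of $\phi(H)$.

If not, a supporting or separating hyperplane gives a nonzero polynomial $f$ of degree at most $K$ with $f\ge0$ on $H$ and $\mathbb Ef(\Gamma)=0$. The polynomial $g(s)=\mathbb E[f(\Gamma)\mid u\cdot\Gamma=s]$ is nonnegative for $s<h_m+\eta$. It is nonzero, since otherwise $f$ would vanish on $H$. Its coefficient $b$ of $s^{2\kappa}$ is nonnegative, as we see by letting $s\to-\infty$.

Gaussian quadrature at the zeros $s_1,\dots,s_\kappa$ of $\mathrm{He}_\kappa$ has positive weights $\omega_i$ and is exact up to degree $2\kappa-1$ [14, §3.4]. Applying it to $g-b\,\mathrm{He}_\kappa^2$ gives

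$$0=\mathbb Eg(u\cdot\Gamma)=b\,\kappa!+\sum_i\omega_i\,g(s_i).$$

So $b=0$ and $g$ vanishes at each $s_i\le h_m$. These zeros are at least double, since $g\ge0$ near them. As $\deg g\le2\kappa-1$, we get $g=0$, a contradiction. This proves the claim.

Now suppose the lemma fails, and take counterexamples for $C=1,2,\dots$. Entries equal to $0$ or $1$ need no rounding. Group the others by their value $a_c$, and let $n_c$ be the size of group $c$. Pass to a subsequence on which each $n_c$ is bounded or tends to infinity. Round the bounded groups independently, which adds a bounded amount. If no other groups exist, we already have a contradiction.

For the $d$ remaining groups, put $V_c=n_ca_c(1-a_c)$ and $V=\sum_cV_c\le|z|$. We may assume that the unit vectors $(\sqrt{V_c/V})_c$ converge to some $u$. Represent a vector of counts $(N_c)$ by the point $y$ with $y_c=(N_c-n_ca_c)/\sqrt{V_c}$.

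By the claim, $\mathbb E\phi(\Gamma)$ is interior to the convex hull of the images of finitely many points of $H$. Each of these points is a limit of points that represent integer counts $0\le N_c\le n_c$. Also, for independent binomial counts, $\mathbb E\phi(y)$ tends to $\mathbb E\phi(\Gamma)$. Far enough along the sequence, some law on those nearby integer counts therefore has the same mixed moments as the binomials up to degree $K$. On its support,

$$\sum_c(N_c-n_ca_c)=\sum_c\sqrt{V_c}\,y_c\le(h_m+\eta)\sqrt V.$$

Draw counts from this law, and then independently choose a uniform $N_c$-subset of each group. A set with $r_c$ members in group $c$ is included with probability $\mathbb E\prod_c(N_c)_{r_c}/(n_c)_{r_c}$. When $\sum_cr_c\le K$, this equals $\prod_ca_c^{r_c}$. We have built a $K$-wise rounding with bounded $C$, a contradiction. ∎

#### A.2.4 Completing the Proof of Theorem 2

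*Upper bounds.* A $K$-wise rounding of $\sigma$ stays below $\sigma$ with loss $0$. Lemma 2 and Observation 1 thus give the first upper bound.

For the second, fix $\eta>0$ and choose $J_0$ with $2^{-J_0/2}(8\sqrt K+64K)\le\eta$. For dyadic $\sigma\in\Omega_R$, run the process of Lemma 2 down to $G_{J_0}$. By (2), $|z|\le R+\eta\sqrt R$. Finishing with Lemma 3 gives a $K$-wise rounding of $\sigma$ with $|X|\le R+(h_m+2\eta)\sqrt R+C'$, where $C'$ depends only on $m$ and $\eta$. General $\sigma$ follow by approximation from below.

*Lower bounds.* Take $n$ identical single-type locations with threshold $t=R/n$, for large $n$. The function $Q_l^i$ has its unique maximum at $t$. A deployment with $M$ resources that earns $Q_R^*$ must therefore give every user the belief $t$ almost surely.

Then $\mathbb EX_l=t$ and the users' optimal utility is zero, so (1) holds. The probabilities in (1) average to $t$, so they all equal $t$. Hence $X$ is $K$-wise independent, and $\mathbb E(|X|)_r=(n)_rt^r$ for $r\le K$.

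Letting $n\to\infty$ along a subsequence gives a variable $N\in\{0,\dots,M\}$ with $\mathbb E(N)_r=R^r$ for $r\le K$. These are the factorial moments of a Poisson variable of mean $R$. From $(N)_{m+1}\le(M-m)(N)_m$ we get $M\ge R+m$.

In the basis of orthonormal Poisson–Charlier polynomials of degrees $0,\dots,\kappa-1$, the quadratic form $f\mapsto\mathbb E[Nf(N)^2]$ has the matrix

$$\mathrm{diag}(R,R+1,\dots,R+\kappa-1)+\sqrt R\,\mathcal J.$$

Here $\mathcal J$ is the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{\kappa-1}$. This follows from the three-term recurrence and uses only moments up to $2\kappa-1\le K$. The characteristic polynomial of $\mathcal J$ is $\mathrm{He}_\kappa$ [14]. So some $f$ has $\mathbb Ef(N)^2=1$ and $\mathbb E[Nf(N)^2]\ge R+h_m\sqrt R$. Since $N\le M$, we conclude that $M\ge R+h_m\sqrt R$. ∎

### A.3 Upper Bounds in Theorems 3 and 4

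We first enlarge the set of rounding steps. Let $z\in G_j$ have active set $A$, and let $n=|A|$. A *move* is a pair of sets $U\subseteq A$ and $Z\subseteq L$. It raises the entries in $U$ by $2^{-j}$, lowers those in $A\setminus U$ by $2^{-j}$, and then sets those in $Z$ to zero. The result lies in $G_{j-1}$.

A random move has *profile* $c=(c_{r,r'})_{0\le r,r'\le K}$ if

$$\Pr(T\subseteq U,\ T'\subseteq Z)=c_{|T|,|T'|}\qquad\text{for all }T\subseteq A,\ T'\subseteq L\text{ with }|T|,|T'|\le K.$$

Entries that correspond to no pair $T,T'$ may be chosen freely. By inclusion–exclusion, the profile determines the joint law of the move on any $K$ locations. Mixing random moves mixes their profiles.

The *rule* $(u,v)$ puts each active location in $U$ with probability $u$ and each location in $Z$ with probability $v$, all independently. It has profile $\pi(u,v)=(u^rv^{r'})$. We call $(1/2,0)$ the *fair rule*.

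**Lemma 4 (From Approximate to Exact).** *Let $M$ be an integer and $s\ge1024K$. Put $s_j=s2^{j/2}$ and $B_j=M-\sum_{i=1}^j2^{-i}s_i$, so that $B_j\ge M-3s$. Suppose that for every $j\ge1$ and every $z\in G_j$ with $|z|\le B_j$, some random move always ends with total at most $B_{j-1}$ and has a profile within $\delta_j$ of $\pi(1/2,0)$ in each entry. Then for every $x\in[0,1]^L$ with $|x|\le M-3s$, some deployment with $M$ resources stays below $x$ with loss $O(\sum_j\delta_j)$.*

The next lemma supplies the approximate moves. Let $Y_0$ be a sum of $n\ge1$ independent uniform signs. For a variable $Y$ with values in $\mathcal L_n=\{-n,-n+2,\dots,n\}$, define

$$\mathrm{err}(Y)=\max_{1\le r\le K}\big|\mathbb E(Y/n)^r-\mathbb E(Y_0/n)^r\big|.$$

**Lemma 5 (Substitutes for the Binomial).** *For every $n\ge1$ the following variables exist, with implied constants independent of $n$.*

*(a) For each $s\ge4$, a variable $Y\le s$ with $\mathrm{err}(Y)=O(s^{-3})$.*

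*(b) If $K\le3$, a variable with $\mathbb E|Y|\le2$ and $\mathrm{err}(Y)=0$.*

*(c) For each $a\ge1$, a variable with $\mathbb E|Y|\le2a$ and $\mathrm{err}(Y)=O(a^{-4})$.*

#### A.3.1 Proof of Lemma 4

Call the $\gamma=(K+1)^2$ rules with $u\in\{0,\frac1{4K},\dots,\frac14\}$ and $v\in\{0,\frac1K,\dots,1\}$ *quiet*. Fix $j$ and $z\in G_j$ with $|z|\le B_j$. Call a profile *feasible* if it belongs to a random move that always ends with total at most $B_{j-1}$.

*Step 1: Quiet profiles are feasible.* If $n\le1024K$, use the rule itself. It raises the total by at most $2^{-j}n\le B_{j-1}-B_j$. If $n>1024K$, draw $U$ by Lemma 2 with all marginals equal to $u$. Then

$$|U|\le n/4+4\sqrt{Kn}+64K\le n/2,$$

so the total does not rise. Draw $Z$ as in the rule, independently of $U$.

*Step 2: A fixed mixture is feasible.* The quiet profiles form a basis of $\mathbb R^\gamma$, because their matrix is a tensor product of two invertible Vandermonde matrices. Let $c$ be the feasible profile in the hypothesis, and write

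$$\pi(1/2,0)-c=\sum_{g\text{ quiet}}\lambda_g\pi(g).$$

Then $|\lambda_g|\le C\delta_j$ for a constant $C$ that depends only on $K$. The $(0,0)$ entry gives $\sum_g\lambda_g=0$. With $\theta_j=\min\{1,\gamma C\delta_j\}$ we have

$$(1-\theta_j)\,\pi(1/2,0)+\frac{\theta_j}\gamma\sum_g\pi(g)=(1-\theta_j)\,c+\sum_g\Big(\frac{\theta_j}\gamma+(1-\theta_j)\lambda_g\Big)\pi(g).\tag{3}$$

The right side is a convex combination of feasible profiles, so it is feasible. The left side does not depend on $z$.

*Step 3: Comparison with a reference process.* Suppose $x\in G_J$. Starting from $x$, apply at each level $j=J,\dots,1$ a feasible move with profile (3). The result $X\in\{0,1\}^L$ always satisfies $|X|\le B_0=M$.

The *reference process* also starts from $x$ but ignores the budget. At level $j$ it independently draws one rule, which is fair with probability $1-\theta_j$ and a uniformly random quiet rule otherwise, and applies that rule to all locations. Call its result $X'$.

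Fix $T$ with $|T|\le K$. In both processes, conditional on the entire past, the law of the next value of $z_T$ is determined by the current $z_T$ and the profile (3). Hence $X_T$ and $X'_T$ have the same law.

Conditional on the sequence of rules, the coordinates of $X'$ are independent. Their means are at most $x_l$, since no rule raises an entry in expectation. Averaging over the rules gives, for $l\notin T$ and $|T|\le m$,

$$\Pr(X_l=1,\ X_T=\xi)\le x_l\Pr(X_T=\xi).$$

If every rule drawn is fair, the conditional means equal $x_l$. Thus $\mathbb EX_l\ge(1-\sum_j\theta_j)x_l$.

For general $x$, approximate from below by dyadic vectors. Both inequalities and the budget pass to a limit of the laws. ∎

#### A.3.2 Proof of Lemma 5

We use $\mathbb EY_0=\mathbb EY_0^3=0$, $\mathbb EY_0^2=n$ and $\mathbb EY_0^4\le3n^2$. Since $|Y/n|\le1$, the absolute moments of $Y/n$ are nonincreasing in their order, and the same holds for $Y_0/n$.

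*(a)* If $n\le s$, take $Y=Y_0$. If $n\le s^2/(9K)$, take the sum of the signs in Lemma 1. In both cases the error is zero.

Otherwise let $a$ be the largest element of $\mathcal L_n$ that is at most $s$, so that $a\ge s/2$. Let $D$ be the smallest element of $\mathcal L_n$ that is at least $n/a$. Let $Y=a$ with probability $D/(a+D)$, and $Y=-D$ otherwise. Then

$$\mathbb EY=0,\qquad n\le\mathbb EY^2=aD\le n+2s\le3n,\qquad\mathbb E|Y|^3\le3n\,(s+2n/s).$$

Also $\mathbb E|Y_0|^3\le3n^{3/2}$. The error is therefore $O(s/n^2+1/(ns)+n^{-3/2})$, which is $O(s^{-3})$ because $n>s^2/(9K)$.

*(b) and (c)* Let $b\in\{0,1\}$ be the parity of $n$. For a positive $D\in\mathcal L_n$ with $D^2>n$, let $Y$ be symmetric, with $|Y|=D$ with probability $(n-b)/(D^2-b)\le n/D^2$ and $|Y|=b$ otherwise. The first three moments of $Y$ agree with those of $Y_0$, and

$$\mathbb E|Y|\le n/D+1,\qquad\mathbb EY^4\le nD^2.$$

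For (b), take $Y=Y_0$ if $n=1$, and take $D=n$ otherwise.

For (c), take $Y=Y_0$ if $n\le a^2$. Otherwise let $D$ be the smallest element of $\mathcal L_n$ that is at least $n/a$, so that $\sqrt n<D\le3n/a$. Then $\mathbb E|Y|\le a+1$. Moreover $\mathbb E(Y/n)^4\le9/(a^2n)\le9a^{-4}$ and $\mathbb E(Y_0/n)^4\le3a^{-4}$. These bound the errors of all orders $r\ge4$. ∎

#### A.3.3 Upper Bound in Theorem 3

If no location is active, the empty move has the fair profile. Otherwise, given a variable $Y$ from Lemma 5, let $U$ be a uniformly random subset of $A$ of size $N=(n+Y)/2$. Before any entry is set to zero, this changes the total by $2^{-j}Y$.

For $r\le\min\{n,K\}$, the ratio $(N)_r/(n)_r$ is a polynomial of degree $r$ in $Y/n$. Its coefficients are $O(1)$, since $n/(n-i)\le K$ for $i<r$. When $Y=Y_0$, its mean is $2^{-r}$. Hence

$$c_{r,0}=\mathbb E\frac{(N)_r}{(n)_r}=2^{-r}+O(\mathrm{err}(Y)).\tag{4}$$

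For $r>n$, we give the free entries of the profile their fair values.

By enlarging $C_m$, we may assume $\Delta\ge3072K$. Apply Lemma 4 with $M=R+\Delta$, $s=\Delta/3$ and $x=\sigma$. At level $j$, take $Y\le s_j$ from Lemma 5(a) and $Z=\emptyset$. The total rises by at most $2^{-j}s_j=B_{j-1}-B_j$. By (4) we may take $\delta_j=O(s_j^{-3})$, and these sum to $O(\Delta^{-3})$. Observation 1 gives the bound on $\epsilon_Q$. ∎

#### A.3.4 Upper Bound in Theorem 4

We first show how to cancel patrols. For every $z'\in[0,1]^L$ and $v\in[0,1]$, there is a random set $Z$, with $K$-wise independent memberships of probability $v$, that always satisfies

$$\sum_{l\in Z}z'_l\ge v|z'|/4-96K.\tag{5}$$

To see this, let class $i\ge0$ consist of the $n_i$ locations with $2^{-i-1}<z'_l\le2^{-i}$. Apply Lemma 2 independently to each class and to the set of zero entries. Class $i$ contributes at least

$$vn_i-8\sqrt{Kvn_i}-64K\ge vn_i/2-96K$$

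members. Multiplying by $2^{-i-1}$ and summing over $i$ gives (5).

Now let $s=1024K$ and $R\ge6s$. We apply Lemma 4 with $M=R$ and $x=(1-3s/R)\sigma$. At level $j$, draw $Y$ and $U$ as in Appendix A.3.3, with the law of $Y$ chosen below. Let $z'$ be the vector after raising and lowering, so that $|z'|=|z|+2^{-j}Y$.

If $|z'|\le B_{j-1}$, put $v=0$. Otherwise $Y>s_j$ and $|z'|\ge R-3s\ge R/2$, and we put

$$v=\min\big\{1,\ 8(2^{-j}Y+96K)/R\big\}.$$

Given $U$, draw $Z$ as in (5). If $0<v<1$, this removes a total of at least $2^{-j}Y$. If $v=1$, it removes everything. In every case the final total is at most $B_{j-1}$.

For fixed $z$, the number $v$ depends only on $Y$. The move therefore has the profile $c_{r,r'}=\mathbb E[v^{r'}(N)_r/(n)_r]$ for $r\le n$. Its entries with $r'\ge1$ lie between $0$ and $\mathbb Ev$. Writing $R_j=R\,2^{j/2}$ and using Markov's inequality, we get

$$\mathbb Ev\le\frac8R\Big(2^{-j}+\frac{96K}{s_j}\Big)\mathbb E|Y|\le\frac{16\,\mathbb E|Y|}{R_j}.$$

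With (4), the profile is thus within $O(\mathrm{err}(Y)+\mathbb E|Y|/R_j)$ of the fair one.

If $m\le2$, Lemma 5(b) gives $\delta_j=O(1/R_j)$. If $m\ge3$, Lemma 5(c) with $a=R_j^{1/5}$ gives $\delta_j=O(R_j^{-4/5})$. The sums over $j$ are $O(1/R)$ and $O(R^{-4/5})$, respectively. Replacing $\sigma$ by $x$ adds a loss of $O(1/R)$, and Observation 1 completes the proof. ∎

### A.4 Lower Bounds in Theorems 3 and 4 and Corollary 1

All three bounds follow from one lemma, which shows that self-interested users exploit any error in the low moments.

**Lemma 6 (Tips Test Moments).** *Let $A$ be a set of $n$ identical single-type locations with threshold $1/2$, possibly within a larger instance. Fix any deployment, and let $q_l$ be the belief of an optimally questioning user at $l$. Put $\alpha=\frac1n\sum_{l\in A}\mathbb E|2q_l-1|$ and $Y=\sum_{l\in A}(2X_l-1)$. Then:*

*(i) $|\mathbb EY^r-\mathbb EY_0^r|\le\alpha n^r$ for $r\le m+1$.*

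*(ii) The revenue from $A$ is at most $1-\alpha$ times its value when all beliefs are $1/2$.*

*(iii) If $\mathbb EY\le0$, the payoff from $A$ is at most $1-\alpha/4$ times its full value.*

*Proof.* For any choice of questions, the belief $q$ at $l$ satisfies

$$\mathbb E|2q-1|=4\,\mathbb E(1/2-q)_++2\,\mathbb EX_l-1.\tag{6}$$

A user who maximizes her utility therefore maximizes $\mathbb E|2q-1|$. Write $\chi_l=2X_l-1$. For $l\in S\subseteq A$ with $|S|\le m+1$, she could ask about $S\setminus\{l\}$. Hence

$$\Big|\mathbb E\prod_{i\in S}\chi_i\Big|\le\mathbb E\big|\mathbb E[\chi_l\mid X_{S\setminus\{l\}}]\big|\le\mathbb E|2q_l-1|.$$

Now $(Y/n)^r$ is the average of $\prod_{i\in S}\chi_i$, where $S$ is the set of indices that occur an odd number of times in a uniformly random $r$-tuple from $A$. The terms with $S=\emptyset$ give $\mathbb E(Y_0/n)^r$. For the other terms, apply the last inequality with $l$ uniform in $S$. By symmetry this $l$ is uniform in $A$, which proves (i).

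Part (ii) follows from $2q\,\mathbf 1[q\le1/2]\le1-|2q-1|$. For (iii), the fraction of payoff lost at $l$ is $\mathbb E\big[(1-q_l)\mathbf 1[q_l<1/2]\big]\ge\mathbb E(1/2-q_l)_+$. Averaging (6) over $A$ finishes the proof. ∎

*Theorem 3.* Take $n=16\Delta^2$ such locations and $R=n/2$. With $R+\Delta$ resources, $W=Y/\sqrt n$ is at most $1/2$. Since $m\ge2$, part (i) applies up to $r=3$, and

$$0\le\mathbb E\big[(\tfrac12-W)(1+W)^2\big]=\tfrac12-\tfrac32\mathbb EW^2-\mathbb EW^3\le-1+\alpha\big(\tfrac32n+n^{3/2}\big)\le-1+2\alpha n^{3/2}.$$

By (ii), the fraction of revenue lost is at least $\alpha\ge1/(128\Delta^3)$. ∎

*Corollary 1, and Theorem 4 for $m\le2$.* Take $n=2R$ such locations and $R$ resources. Then $-n\le Y\le0$, so $Y^2\le-nY$. For any $m\ge1$, part (i) gives $n-\alpha n^2\le\alpha n^2$, so $\alpha\ge1/(4R)$. By (ii) and (iii), at least a fraction $1/(4R)$ of the revenue and $1/(16R)$ of the payoff is lost. ∎

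*Theorem 4 for $m\ge3$.* Let $R$ be large, and let $n$ be the least even integer that is at least $5R^{2/5}$. Take a set $A$ of $n$ locations as in Lemma 6, and a set $B$ of $b=R-n/2$ identical single-type locations with threshold $1-1/R$. Choose the numbers of users and the unit of revenue so that each set yields revenue $1$ when all beliefs equal their thresholds. Neither set can yield more, and $Q_R^*=2$.

Suppose a deployment with $R$ resources earns at least $2-n^{-2}$. Then each set yields at least $1-n^{-2}$. For $A$, part (ii) gives $\alpha\le n^{-2}$. The revenue from $B$ is at most $\mathbb E|X_B|/(b(1-1/R))$, so

$$\mathbb E(b-|X_B|)\le R/n^2+1.$$

The budget gives $Y\le2(b-|X_B|)$, and the right side is nonnegative. Hence

$$\mathbb E|Y|=2\,\mathbb EY_+-\mathbb EY\le4R/n^2+4+\alpha n\le\sqrt n/12+5.$$

On the other hand, part (i) gives $\mathbb EY^2\ge n/2$ and $\mathbb EY^4\le4n^2$. By Hölder's inequality,

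$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt n}6.$$

The two bounds are incompatible once $n>3600$. So the fraction of revenue lost is at least $1/(2n^2)=\Omega(R^{-4/5})$. ∎

### A.5 Proof of Theorem 5

Join $l$ and $l'$ by an edge if $l'\in N(l)$ or $l\in N(l')$. Every subgraph has average degree at most $2m$, so the graph has a proper coloring with $2m+1$ colors.

For each color class $C$, lay half-open intervals of lengths $\sigma_l$, $l\in C$, end to end. Patrol the locations whose intervals meet $u_C+\mathbb Z$, where the $u_C$ are independent and uniform on $[0,1)$. This gives marginals $\sigma$ and uses at most $\lceil\sum_{l\in C}\sigma_l\rceil$ resources on $C$. The total is an integer below $R+2m+1$, and hence at most $R+2m$. Since $N(l)$ avoids the class of $l$, the variable $X_l$ is independent of $X_{N(l)}$. Every belief at $l$ therefore equals $\sigma_l$.

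For the lower bound, take the instance and the set $H$ from Appendix A.1, and put $N(l)=H\setminus\{l\}$. Matching either optimum forces every user's optimal utility to be zero. Thus (1) holds for all $T\subseteq H\setminus\{l\}$. The argument of Appendix A.1 uses only these sets, so $R+m$ resources are needed. ∎
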